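# Linear convergence to the global minimizer in squared L1 over L2 regularized sparse recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the proximal algorithm of Zhang, Chen, Li and Zhou for squared $L_1/L_2$ regularized sparse recovery with a quadratic, Lorentzian or trimmed loss. Their theorem gives convergence to some critical point, without a rate, on a bounded constraint set. We first show that, under a restricted isometry condition and for suitable model parameters, the model has a unique global minimizer. Next, we exhibit a ball of attraction around the true signal that reaches almost to the origin. We then prove that the unmodified algorithm converges to the global minimizer at an explicit linear rate, on bounded and unbounded constraint sets alike. For the trimmed loss, uniqueness and global optimality require well separated outliers, while linear convergence and stable recovery do not. Gaussian matrices with $O(s\log(en/s))$ rows satisfy the condition. Examples show that the margin in the radius of the ball is sharp up to a constant, and that the iterates can diverge for general data.

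## 1 Introduction

Compressive sensing aims to reconstruct a sparse vector $\tilde x\in\mathbb R^n$ from $b=A\tilde x+e$, where $A\in\mathbb R^{m\times n}$ is known and $e$ is noise. For this task, Zhang, Chen, Li and Zhou [18] introduced the model
$$\min\Big\{F(x):=\lambda\frac{\|x\|_1^2}{\|x\|_2^2}+q(Ax-b):\ x\in\mathcal X\setminus\{0\}\Big\}.\tag{1.1}$$
Here $\lambda>0$, and $\mathcal X$ is a closed hyperrectangle containing $0$. We treat the same three losses as they do.

- *Gaussian noise:* the quadratic loss $q(a)=\frac12\|a\|_2^2$.
- *Cauchy noise:* the Lorentzian loss $q(a)=\frac{\gamma^2}{2}\sum_i\log(1+a_i^2/\gamma^2)$. The factor $\gamma^2/2$, absent in [18], only rescales the parameters.
- *Outliers:* the trimmed loss $q(a)=\frac12\|a\|_2^2-\frac12\|T_r(a)\|_2^2$, where $T_r$ keeps $r$ entries of largest magnitude and sets the others to zero.

The main result of [18, Theorems 5.1 and 5.2] is that their proximal algorithm converges to a critical point when the initial level set is compact. For the three losses, they obtain this when $\mathcal X$ is bounded and
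$$F(x^0)<\lambda+q(-b).\tag{1.2}$$
The theorem gives no rate and does not relate the limit to a minimizer or to $\tilde x$. It also leaves out $\mathcal X=\mathbb R^n$, the setting of all their experiments.

A similar gap exists for other ratio models. Recovery guarantees are known for global minimizers of constrained models [15, 16, 19], but $L_1/L_2$ minimization is NP-hard in general [13]. The algorithms in [12, 14, 16, 17, 19] are shown to reach stationary points, in some cases with a local rate. The theory of Loh and Wainwright [10] connects computation and recovery for separable, weakly convex regularizers under an $\ell_1$ side constraint. It does not apply to (1.1), whose regularizer is nonseparable, constant along rays and singular at the origin. We know of no earlier result that takes a first-order method for a penalized $L_1/L_2$ model to its global minimizer under a restricted isometry condition.

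Our contributions are as follows. First, under such a condition (Assumption 3.1), we prove that an explicit level set contains exactly one critical point, which is the unique global minimizer. Next, we prove that with a cap on the stepsize the algorithm enters this level set from every $x^0\in\mathcal X$ with
$$\|x^0-\tilde x\|_2^2\le\|\tilde x\|_2^2-800\lambda s,$$
where $s$ bounds the sparsity of $\tilde x$. The constant $800$ cannot be replaced by $1/50$. Moreover, we prove linear convergence with an explicit factor. These results are collected in Theorem 5.2, our main theorem. For the trimmed loss, we claim uniqueness and global optimality only when the outliers are well separated. Finally, for arbitrary data, Theorem 5.1 replaces the compactness assumption of [18] by the existence of one nonsingular accumulation point. This last step adapts a known localization argument [2, 9]. We have not optimized the absolute constants.

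Section 2 collects preliminaries, and Section 3 studies the solutions of (1.1). Section 4 recalls the algorithm and constructs the ball of attraction. Section 5 proves sequential convergence, and Section 6 gives examples.

## 2 Notation and preliminaries

We write $\|\cdot\|$ for the Euclidean or spectral norm and set $L:=\|A\|^2$. The vector $a_J$ agrees with $a$ on $J$ and vanishes elsewhere. The limiting subdifferential is denoted by $\partial$. For differentiable $\varphi$, let $D_\varphi(y,x):=\varphi(y)-\varphi(x)-\langle\nabla\varphi(x),y-x\rangle$.

As in [18], we view (1.1) as an instance of
$$\min\{F(x):=f^2(x)/g(x)+h(x):\ x\in C\cap\Omega\},\qquad h=h_1-h_2.\tag{2.1}$$
Here $f\ge0$ and $h_2$ are real-valued and convex, $g\ge0$ and $h_1$ have locally Lipschitz gradients, $C$ is closed and convex, and $\Omega=\{g>0\}$. A *slope* at $x$ is a vector $w=\nabla h_1(x)-z$ with $z\in\partial h_2(x)$. For $x\in\Omega$, put $c_x:=f(x)/g(x)$ and
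$$Q_x(y):=2c_xf(y)-c_x^2\big(g(x)+\langle\nabla g(x),y-x\rangle\big)+h(x)+\langle w,y-x\rangle .$$
This function is convex, and $Q_x(x)=F(x)$. We also put $D(y,x):=h(y)-h(x)-\langle w,y-x\rangle$. Unless stated otherwise, assertions about $Q_x$ and $D$ hold for every slope.

The potential function of [18] is
$$H(x,z,c):=2cf(x)+\iota_C(x)-c^2g(x)+h_1(x)+h_2^*(z)-\langle x,z\rangle,$$
where $\iota_C$ is the indicator of $C$ and $h_2^*$ is the conjugate of $h_2$. For $x,y\in C\cap\Omega$, the Fenchel–Young relations and completion of the square give
$$F(y)\le H(y,z,c_y)=Q_x(y)+g(y)(c_y-c_x)^2-c_x^2D_g(y,x)+D_{h_1}(y,x).\tag{2.2}$$
A point $x\in C\cap\Omega$ is *critical* if it minimizes $Q_x$ over $C$ for some slope. This is equivalent to the definition in [18]. The last three terms in (2.2) are locally of order $\|y-x\|^2$, so every minimizer of (2.1) is critical.

For (1.1) we take $f=\sqrt\lambda\|\cdot\|_1$, $g=\|\cdot\|^2$, $C=\mathcal X$ and $h(x)=q(Ax-b)$. We take $h_2(x)=\frac12\|T_r(Ax-b)\|^2$ for the trimmed loss, and $h_2=0$ otherwise. Write $R(x):=\|x\|_1^2/\|x\|^2$ and $\theta_x:=\|x\|_1/\|x\|^2$. Then
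$$Q_x(y)=\lambda\big(2\theta_x\|y\|_1-\theta_x^2(\|y\|^2-\|y-x\|^2)\big)+h(x)+\langle w,y-x\rangle,\tag{2.3}$$
$$F(y)-Q_x(y)=\lambda\|y\|^2(\theta_y-\theta_x)^2-\lambda\theta_x^2\|y-x\|^2+D(y,x).\tag{2.4}$$

Each slope has the form $w=A^T\pi$. With $a=Ax-b$, the vector $\pi$ is as follows.

- For the quadratic loss, $\pi=a$.
- For the Lorentzian loss, $\pi_i=\psi(a_i)$, where $\psi(t)=t/(1+t^2/\gamma^2)$. We have $|\psi|\le\gamma/2$ and $-\frac18\le\psi'\le1$ on $\mathbb R$, and $\psi'\ge0.48$ on $[-\gamma/2,\gamma/2]$.
- For the trimmed loss, call $J$ *active at $x$* if it indexes $r$ entries of $a$ of largest magnitude. Then $\pi$ is a convex combination of the vectors $a_{J^c}$ with $J$ active.

In each case $D_{h_1}(y,x)\le\frac12\|A(y-x)\|^2$ and
$$\|\pi\|^2\le2h(x),\qquad h(y)\le2h(x)+\|A(y-x)\|^2.\tag{2.5}$$
For the Lorentzian loss, the first inequality uses $t/(1+t)\le\log(1+t)$. The second follows from the first and $D\le D_{h_1}$.

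We use a restricted isometry property that survives the deletion of rows, as in [8].

**Definition 2.1.** The matrix $A$ has the *$(N,p)$-RIP* if $\big|\|(Ad)_{J^c}\|^2-\|d\|^2\big|\le0.01\|d\|^2$ whenever $\|d\|_0\le2N$ and $|J|\le p$.

For $p=0$ this is the usual RIP of order $2N$. Split any $d$ into blocks $d^j$ of $N$ entries in order of decreasing magnitude. Then $\sum_j\|d^j\|\le\|d\|+\|d\|_1/\sqrt N$. Apply the $(N,p)$-RIP to each pair of blocks and write $[d]^2:=\|d\|^2+\|d\|_1^2/N$. For all $d\in\mathbb R^n$ and $|J|\le p$, we obtain
$$\big|\|(Ad)_{J^c}\|^2-\|d\|^2\big|\le0.02[d]^2,\qquad\|(Ad)_J\|^2\le0.04[d]^2.\tag{2.6}$$

## 3 Solution existence and uniqueness for model (1.1)

From now on, $\varepsilon>0$ is a sufficiently small absolute constant. The constants hidden in $O(\cdot)$ are absolute and independent of $\varepsilon$. Let $b=A\tilde x+e$ with $\tilde x\in\mathcal X\setminus\{0\}$, and set
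$$\rho:=\|\tilde x\|,\qquad\eta:=q(e)=h(\tilde x),\qquad\mu:=\lambda\|\tilde x\|_1/\rho^2.$$

**Assumption 3.1.** There are integers $s,N\ge1$ and $p\ge0$ such that:

(i) $A$ has the $(N,p)$-RIP, and $\|\tilde x\|_0\le s\le\varepsilon^2N$.

(ii) $\dfrac{\rho^2}{\|\tilde x\|_1}\sqrt{\dfrac\eta s}\le\lambda\le\dfrac{\varepsilon\rho^2}{s}$.

(iii) For the Lorentzian loss, $\gamma^2p\ge36\rho^2$. For the trimmed loss, $2r\le p$. For both, $\lambda\ge\rho^2/(\varepsilon N)$.

This assumption is in force throughout the section. Define
$$\kappa:=\min\{1,\varepsilon\lambda N/\rho^2\},\qquad\mathcal L:=\{x\in\mathcal X\setminus\{0\}:F(x)\le\kappa\rho^2/100\}.$$
Thus $\kappa=1$ for the two nonconvex losses. Using $\|\tilde x\|_1^2\le s\rho^2$, we get
$$\lambda s\le\varepsilon\kappa\rho^2,\qquad\eta\le s\mu^2\le\varepsilon\lambda s,\qquad\mu s\le\varepsilon\|\tilde x\|_1,\qquad\kappa/N\le\varepsilon\lambda/\rho^2.\tag{3.1}$$
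In particular $F(\tilde x)\le2\lambda s$, so $\tilde x\in\mathcal L$.

The first lemma establishes restricted strong convexity of the losses, in the spirit of [1, 10]. Let $\Gamma(d):=\frac15\|d\|^2-\frac1N\|d\|_1^2$.

**Lemma 3.1.** *Let $\nu\in\{\kappa,1\}$ and $x\in\mathbb R^n$. Put $u=x-\tilde x$, and let $w$ be a slope at $x$.*

(i) *If $h(x),h(y)\le2\rho^2$, then $D(y,x)\ge\nu\Gamma(y-x)$. For the trimmed loss, we require here that every set active at $x$ is active at $y$.*

(ii) *If $\|u\|\le\rho$, then $\langle w,u\rangle\ge h(x)-4\eta+\nu\Gamma(u)$.*

(iii) *If $h(x)\le\rho^2/100$ and $\|x\|_1^2\le\varepsilon N\max\{\|x\|^2,\rho^2\}$, then $\|u\|\le\rho/5$. In particular, $\|u\|\le\rho/5$ for all $x\in\mathcal L$.*

*Proof.* Let $d=y-x$. Since $\langle w,u\rangle=h(x)-\eta+D(\tilde x,x)$, Item (ii) holds whenever $D(\tilde x,x)\ge\nu\Gamma(u)$. For the quadratic loss, $D(y,x)=\frac12\|Ad\|^2\ge\max\{0,\Gamma(d)\}$ for all $x,y$, which proves (i) and (ii). For the other two losses, $\nu=1$.

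Consider the Lorentzian loss, and let $J(x):=\{i:|(Ax-b)_i|>\gamma/2\}$. Each index in $J(x)$ contributes more than $\gamma^2/9$ to $h(x)$. Hence $|J(x)|\le p/2$ if $h(x)\le2\rho^2$. With $J=J(x)\cup J(y)$, Taylor's formula and (2.6) give
$$D(y,x)\ge0.24\|(Ad)_{J^c}\|^2-\tfrac1{16}\|(Ad)_J\|^2\ge\Gamma(d),$$
which is (i). For (ii), suppose first that $\|u\|_1^2\le N\|u\|^2$. Then $h(x)\le2\eta+1.04\rho^2\le2\rho^2$ by (2.5) and (2.6), so (i) applies with $y=\tilde x$. Otherwise $\|Au\|^2\le1.04\|u\|_1^2/N$, and $D(\tilde x,x)\ge-\frac1{16}\|Au\|^2\ge\Gamma(u)$.

Consider the trimmed loss. Both claims are affine in $w$, so we may take $w=A^Ta_{J^c}$, where $a=Ax-b$ and $J$ is active at $x$. In (i) we then have $D(y,x)=\frac12\|(Ad)_{J^c}\|^2\ge\Gamma(d)$. For (ii), we compare residuals as in [4]. Let $\tilde J$ be active at $\tilde x$, and put $K=J\cup\tilde J$ and $t=Au=a+e$. Then
$$\langle w,u\rangle-h(x)=\sum_{i\notin J}\big(a_it_i-\tfrac12a_i^2\big).$$
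A term with $i\notin K$ equals $(t_i^2-e_i^2)/2$. A term with $i\in\tilde J\setminus J$ is at least $-t_i^2/2-a_i^2$. Since $J$ is active and $|\tilde J\setminus J|=|J\setminus\tilde J|$,
$$\|a_{\tilde J\setminus J}\|^2\le\|a_{J\setminus\tilde J}\|^2\le2\|t_{J\setminus\tilde J}\|^2+2\|e_{J\setminus\tilde J}\|^2.$$
The sum is therefore at least $\frac12\|t_{K^c}\|^2-2\|t_K\|^2-2\|e_{\tilde J^c}\|^2\ge\Gamma(u)-4\eta$.

For (iii), set $J(x)=\emptyset$ for the quadratic loss, and let $J(x)$ be an active set for the trimmed loss. In all three cases, $|J(x)|\le p/2$ and $\|(Ax-b)_{J(x)^c}\|^2\le3h(x)$. The same holds at $\tilde x$. Applying (2.6) with $J(x)\cup J(\tilde x)$ gives
$$0.98\|u\|^2\le3(\rho/10+\sqrt\eta)^2+0.02\|u\|_1^2/N\le0.03\rho^2+O(\varepsilon)(\rho^2+\|u\|^2).$$
Hence $\|u\|\le\rho/5$. Finally, every $x\in\mathcal L$ satisfies $h(x)\le\rho^2/100$ and $R(x)\le\varepsilon N$. ∎

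We next show that the critical points in $\mathcal L$ are accurate and sparse. The support is counted as for the Lasso in [5].

**Proposition 3.1.** *If $x\in\mathcal L$ is critical, then*
$$\|x-\tilde x\|\le90\mu\sqrt s,\qquad\|A(x-\tilde x)\|\le91\mu\sqrt s,\qquad\|x\|_0=O(s).$$

*Proof.* Write $u=x-\tilde x$ and $\theta=\theta_x$, and let $w$ be a slope for which $x$ minimizes $Q_x$. Lemma 3.1(iii) gives $\|u\|\le\rho/5$, so $0.8\rho\le\|x\|\le1.2\rho$. Since $\tilde x$ is $s$-sparse,
$$\|x\|_1\ge\|\tilde x\|_1+\|u\|_1-2\sqrt s\|u\|.\tag{3.2}$$
Also,
$$\theta\langle x,u\rangle\le(\sqrt s\rho+\|u\|_1)\|u\|/\|x\|\le\tfrac54\sqrt s\|u\|+\tfrac14\|u\|_1.$$
The inequality $Q_x(x)\le Q_x(\tilde x)$ reads $\langle w,u\rangle\le2\lambda\theta(\|\tilde x\|_1-\|x\|_1+\theta\langle x,u\rangle)$. Together with Lemma 3.1(ii), these bounds yield
$$\nu\Gamma(u)-4s\mu^2\le2\lambda\theta\big(4\sqrt s\|u\|-\tfrac34\|u\|_1\big),\qquad\nu\in\{\kappa,1\}.\tag{3.3}$$

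Suppose that $\|u\|_1\le16\sqrt s\|u\|$. Then $0.64\lambda\theta\le\mu+16\lambda\sqrt s\|u\|/\rho^2$, and (3.3) with $\nu=1$ gives
$$\big(\tfrac15-O(\varepsilon)\big)\|u\|^2\le4s\mu^2+12.5\mu\sqrt s\|u\|.$$
Hence $\|u\|\le90\mu\sqrt s$.

Suppose instead that $\|u\|_1>16\sqrt s\|u\|$. The right side of (3.3) is then at most $-\lambda\theta\|u\|_1$, and (3.2) gives $\lambda\theta\ge\mu/2+\lambda\|u\|_1/(2\rho^2)$. Since $\kappa\Gamma(u)\ge-\varepsilon\lambda\|u\|_1^2/\rho^2$, taking $\nu=\kappa$ gives $\|u\|_1\le8\mu s$. Hence $\|u\|\le\mu\sqrt s/2$.

In both cases $\|u\|_1=O(\mu s)$, so (2.6) gives $\|Au\|\le91\mu\sqrt s$. By (3.1), $\|x\|_1=(1+O(\varepsilon))\|\tilde x\|_1$. Consequently $\lambda\theta\ge\mu/2$ and $R(x)=O(s)$. By (2.5), $h(x)=O(s\mu^2)$.

Moving a nonzero coordinate $x_j$ towards zero preserves feasibility. Criticality therefore implies $2\lambda\theta\le2\lambda\theta^2|x_j|+|w_j|$ on the support of $x$. Choose a subset $T$ of the support with $|T|=\min\{\|x\|_0,N\}$. The RIP and (2.5) give $\|w_T\|^2\le2.02h(x)$. Thus
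$$\sqrt{|T|}\le\sqrt{R(x)}+\|w_T\|/\mu=O(\sqrt s).$$
Since $s\le\varepsilon^2N$, this forces $|T|<N$. Therefore $\|x\|_0=|T|=O(s)$. ∎

The next proposition is a quasi-strong convexity inequality of the kind studied in [11]. The idea is that the square in the numerator of the regularizer controls $\|x-y\|_1^2$. This compensates for the lack of curvature of the loss in dense directions.

**Proposition 3.2.** *Let $x,y\in\mathcal L$, with $y$ critical. For the trimmed loss, suppose that every set active at $x$ is active at $y$. Then*
$$Q_x(y)+\tfrac\kappa6\|x-y\|^2\le F(y).\tag{3.4}$$

*Proof.* Put $d=x-y$ and $\delta=|\theta_x-\theta_y|$. We have $\|d\|\le0.4\rho$, $\|y\|\ge0.8\rho$ and $\theta_x^2\le2\theta_y^2+2\delta^2$. Hence (2.4) and Lemma 3.1(i) give
$$F(y)-Q_x(y)\ge0.32\lambda\rho^2\delta^2-2\lambda\theta_y^2\|d\|^2+\frac\kappa5\|d\|^2-\frac{\varepsilon\lambda}{\rho^2}\|d\|_1^2.$$
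By Proposition 3.1, $\|y\|_0=O(s)$, and so $\theta_y=O(\sqrt s/\rho)$. It follows that
$$\begin{aligned}\|d\|_1&\le\|x\|_1-\|y\|_1+2\sqrt{\|y\|_0}\,\|d\|\\&=(\theta_x-\theta_y)\|x\|^2+\theta_y(\|x\|^2-\|y\|^2)+2\sqrt{\|y\|_0}\,\|d\|\\&\le1.44\rho^2\delta+O(\sqrt s)\|d\|.\end{aligned}$$
Substituting this bound and using $\lambda s/\rho^2\le\varepsilon\kappa$, we obtain
$$F(y)-Q_x(y)\ge(0.32-O(\varepsilon))\lambda\rho^2\delta^2+\big(\tfrac15-O(\varepsilon)\big)\kappa\|d\|^2.$$
This proves (3.4). ∎

For the trimmed loss, we say that *the outliers are separated* if at least $r$ entries of $e$ have magnitude at least $200\mu\sqrt s$.

**Theorem 3.1.** *Under Assumption 3.1, the set $\mathcal L$ is compact and model (1.1) has an optimal solution $x^\star$. For the quadratic loss, the Lorentzian loss, and the trimmed loss with separated outliers, $x^\star$ is the only critical point in $\mathcal L$. In these cases the optimal solution is unique.*

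*Proof.* By Lemma 3.1(iii), $\mathcal L$ lies in a closed ball on which $F$ is continuous. It is therefore compact, and it contains $\tilde x$. So a global minimizer $x^\star\in\mathcal L$ exists, and it is critical.

Let $x\in\mathcal L$ be critical. Suppose that the loss is trimmed and the outliers are separated, and let $\tilde J$ be active at $\tilde x$. By Proposition 3.1, $|(Ax-b)_i|\ge109\mu\sqrt s$ for $i\in\tilde J$. For $i\notin\tilde J$, we have $|(Ax-b)_i|\le\sqrt{2\eta}+91\mu\sqrt s\le93\mu\sqrt s$. Thus $\tilde J$ is the only active set at $x$, and likewise at $x^\star$.

Proposition 3.2 therefore applies in all the listed cases. With a slope for which $x$ minimizes $Q_x$,
$$F(x^\star)\le F(x)\le Q_x(x^\star)\le F(x^\star)-\tfrac\kappa6\|x-x^\star\|^2.$$
Hence $x=x^\star$. ∎

## 4 The proximal algorithm for solving (1.1)

In our notation, the algorithm of [18] for problem (2.1) reads as follows.

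> **Algorithm 1.**
>
> **Step 0.** Choose $x^0\in C\cap\Omega$, $0<\underline\alpha<\overline\alpha$, $\sigma>0$ and $\tau\in(0,1)$. Set $k=0$.
>
> **Step 1.** Choose $z^k\in\partial h_2(x^k)$, which determines $Q_{x^k}$, and choose $\alpha\in[\underline\alpha,\overline\alpha]$.
>
> **Step 2.** Let $\hat x$ minimize $Q_{x^k}(y)+\|y-x^k\|^2/(2\alpha)$ over $y\in C$. Accept it if $\hat x\in\Omega$ and
> $$H(\hat x,z^k,c_{\hat x})+\tfrac\sigma2\|\hat x-x^k\|^2\le F(x^k).$$
> Otherwise replace $\alpha$ by $\tau\alpha$ and repeat Step 2.
>
> **Step 3.** Set $x^{k+1}=\hat x$ and $\alpha_k=\alpha$. Increase $k$ by one and return to Step 1.

For (1.1), the point $\hat x$ is computed by soft thresholding and clipping. By (2.2), accepted steps satisfy
$$F(x^{k+1})+\tfrac\sigma2\|x^{k+1}-x^k\|^2\le F(x^k).\tag{4.1}$$
With $x=x^k$, strong convexity of the subproblem gives, for all $y\in C$,
$$Q_x(\hat x)+\frac{\|\hat x-x\|^2+\|\hat x-y\|^2}{2\alpha}\le Q_x(y)+\frac{\|y-x\|^2}{2\alpha}.\tag{4.2}$$

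### 4.1 Well-definedness without a compact level set

**Lemma 4.1.** *Each point of $C\cap\Omega$ has a neighborhood in which Step 2 accepts all $\alpha$ below a common positive threshold. For model (1.1), Step 2 accepts $\alpha$ at $x$ whenever*
$$1/\alpha\ge\sigma+L+(2h(x)+25\lambda n)/\|x\|^2.\tag{4.3}$$

*Proof.* Taking $y=x$ in (4.2) gives $Q_x(\hat x)+\|\hat x-x\|^2/\alpha\le F(x)$. Hence $\|\hat x-x\|\le\alpha\|v\|$ for every $v\in\partial Q_x(x)$. These subgradients are locally bounded. The last three terms in (2.2) are, locally uniformly, at most a constant times $\|y-x\|^2$. This proves the first claim.

For (1.1), take $v=w+2\lambda\theta_x(\operatorname{sign}x-\theta_xx)$. Since $\|\operatorname{sign}x-\theta_xx\|^2=\|x\|_0-R(x)\le n$, (2.5) gives
$$\|v\|\le\sqrt{2Lh(x)}+2\lambda\theta_x\sqrt n.\tag{4.4}$$
Using $\theta_x\le\sqrt n/\|x\|$, we get $2\|v\|/\|x\|\le L+(2h(x)+4\lambda n)/\|x\|^2$. So (4.3) ensures $\|\hat x\|\ge\|x\|/2$. For any $y\in\mathcal X$ with $\|y\|\ge\|x\|/2$,
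$$\|y\|^2|\theta_y-\theta_x|=\big|\|y\|_1-\|x\|_1-\theta_x(\|y\|^2-\|x\|^2)\big|\le5\sqrt n\,\frac{\|y\|}{\|x\|}\|y-x\|.$$
Then (2.2) yields
$$F(y)\le H(y,z,c_y)\le Q_x(y)+\Big(\frac L2+\frac{25\lambda n}{\|x\|^2}\Big)\|y-x\|^2.\tag{4.5}$$
Taking $y=\hat x$ proves the second claim. ∎

### 4.2 A ball of attraction

Take $y=\tilde x$ in (2.3). The coefficient of $\theta_x^2$ is negative exactly when $\|x-\tilde x\|<\rho$. In this ball, the regularizer's part of $Q_x(\tilde x)$ is therefore at most $\lambda\|\tilde x\|_1^2/(\rho^2-\|x-\tilde x\|^2)$, however dense $x$ is. This leads to the following result.

**Proposition 4.1.** *Suppose that Assumption 3.1 holds and that*
$$\Delta:=\rho^2-\|x^0-\tilde x\|^2\ge800\lambda s,\qquad\overline\alpha\le\min\Big\{\frac1{4L},\frac\Delta{8\lambda n}\Big\}.\tag{4.6}$$
*Then, as long as $x^k\notin\mathcal L$,*
$$\|x^{k+1}-\tilde x\|^2\le\|x^k-\tilde x\|^2-\tfrac25\alpha_kF(x^k).\tag{4.7}$$
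*The first index $k_0$ with $x^{k_0}\in\mathcal L$ is finite, and $\sum_{k<k_0}\alpha_k\le250/\kappa$.*

*Proof.* Let $x=x^k\notin\mathcal L$, $u=x-\tilde x$ and $\theta=\theta_x$. By (4.1), no earlier iterate lies in $\mathcal L$. By induction we may thus assume $\rho^2-\|u\|^2\ge\Delta$. Note also that $\lambda s\le100\varepsilon F(x)$ by (3.1).

Let $v$ be as in (4.4). Apply (4.2) with $y=\tilde x$, and use $Q_x(\hat x)\ge F(x)+\langle v,\hat x-x\rangle$. This gives
$$\frac{\|x^{k+1}-\tilde x\|^2-\|u\|^2}{2\alpha_k}\le Q_x(\tilde x)-F(x)+\frac{\alpha_k}2\|v\|^2.\tag{4.8}$$
By (4.4) and (4.6), the last term is at most $\frac12h(x)+\frac12\lambda\theta^2\Delta$. By (2.3) and Lemma 3.1(ii) with $\nu=\kappa$,
$$Q_x(\tilde x)\le\lambda(2\theta\|\tilde x\|_1-\theta^2\Delta)+4\eta+\varepsilon\lambda\|u\|_1^2/\rho^2.$$
Since $\|x\|\le2\rho$, we have $\|u\|_1^2\le8\rho^2R(x)+2s\rho^2$. The last two terms above are thus $O(\varepsilon)F(x)$. Hence the right side of (4.8) is at most
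$$E-\big(\tfrac12-O(\varepsilon)\big)F(x),\qquad E:=\lambda\big(2\theta\|\tilde x\|_1-\tfrac12\theta^2\Delta\big).$$

We show that $E\le F(x)/4$ by considering three cases.

- If $\|x\|_1\ge8\|\tilde x\|_1$, then $E\le\lambda\theta\|x\|_1/4=\lambda R(x)/4$.
- If $h(x)>\rho^2/100$, maximizing over $\theta$ gives $E\le2\lambda\|\tilde x\|_1^2/\Delta\le\rho^2/400\le h(x)/4$.
- Otherwise $h(x)\le\rho^2/100$ and $\|x\|_1^2\le64s\rho^2\le\varepsilon N\rho^2$. Lemma 3.1(iii) gives $\|x\|\ge0.8\rho$, so $E\le25\lambda s\le F(x)/4$.

This proves (4.7). Summing it and using $F(x^k)>\kappa\rho^2/100$ gives $\sum_{k<k_0}\alpha_k\le250/\kappa$. These iterates stay in a compact ball that excludes $0$. By (4.3), their stepsizes are bounded away from zero, so $k_0<\infty$. ∎

## 5 Sequential convergence of Algorithm 1

### 5.1 KL property and convergence for arbitrary data

We use the Kurdyka–Łojasiewicz (KL) property in the uniform form of [7, Lemma 6]. Let $H$ be a proper closed KL function that takes a constant value $\bar H$ on a compact set $\Upsilon\subseteq\operatorname{dom}\partial H$. Then there is a continuous concave $\phi:[0,\beta)\to[0,\infty)$, with $\phi(0)=0$ and $\phi'>0$ on $(0,\beta)$, such that
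$$\phi'(H(\zeta)-\bar H)\operatorname{dist}(0,\partial H(\zeta))\ge1$$
for all $\zeta$ near $\Upsilon$ with $0<H(\zeta)-\bar H<\beta$. For each of the three losses, $H$ is a KL function by [18, Lemma 5.1].

The next theorem contains [18, Theorems 5.1 and 5.2]. It does not use Assumption 3.1.

**Theorem 5.1.** *Let $H$ be a KL function. If the sequence generated by Algorithm 1 has an accumulation point $\bar x\in\Omega$, then it converges to $\bar x$, and $\bar x$ is critical.*

*For (1.1), with any $\mathcal X$ and any initial point, either $x^k$ converges to a critical point, or $x^k\to0$, or $\|x^k\|\to\infty$. Condition (1.2) excludes $x^k\to0$.*

*Proof.* Put $\ell_k=\|x^{k+1}-x^k\|$, $c_k=c_{x^k}$, $\zeta^k=(x^{k+1},z^k,c_{k+1})$ and $G_k=H(\zeta^k)-F(\bar x)$. By continuity and (4.1), $F(x^k)\downarrow F(\bar x)$ and $\ell_k\to0$. Step 2 and (2.2) give $G_k\downarrow0$ and $G_{k+1}+\frac\sigma2\ell_{k+1}^2\le G_k$.

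Near $\bar x$, the stepsizes are bounded away from zero by Lemma 4.1. Pass to the limit in (4.2) along a subsequence on which $x^k\to\bar x$ and $(z^k,\alpha_k)$ converges. This shows that $\bar x$ minimizes $Q_{\bar x}(y)+\|y-\bar x\|^2/(2\alpha)$ over $C$, for some slope and some $\alpha>0$. By convexity, $\bar x$ is critical.

Let $x\in C\cap\Omega$, $z\in\partial h_2(y)$, $\xi\in\partial f(x)$ and $\xi'\in\partial\iota_C(x)$. Then
$$\big(2c_x\xi+\xi'-c_x^2\nabla g(x)+\nabla h_1(x)-z,\ y-x,\ 0\big)\in\partial H(x,z,c_x).\tag{5.1}$$
Indeed, $y\in\partial h_2^*(z)$ and $f(x)=c_xg(x)$, while the cross term $(c-c_x)(f(x')-f(x))$ is of second order as $(x',c)\to(x,c_x)$.

Optimality in Step 2 provides such $\xi,\xi'$ at $x^{k+1}$ with
$$2c_k\xi+\xi'-c_k^2\nabla g(x^k)+\nabla h_1(x^k)-z^k=(x^k-x^{k+1})/\alpha_k.$$
Compare this with (5.1) for $x=x^{k+1}$ and $y=x^k$, and use local Lipschitz continuity. We obtain $B,\delta>0$ such that $\operatorname{dist}(0,\partial H(\zeta^k))\le B\ell_k$ whenever $k$ is large and $\|x^k-\bar x\|\le\delta$.

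The compact set $\Upsilon=\{\bar x\}\times\partial h_2(\bar x)\times\{c_{\bar x}\}$ lies in $\operatorname{dom}\partial H$ by (5.1), and $H=F(\bar x)$ on it. Since $\partial h_2$ is upper semicontinuous, we may shrink $\delta$ so that the KL inequality applies at these $\zeta^k$ when $G_k>0$. Concavity of $\phi$ gives $\sigma\ell_{k+1}^2\le2B\ell_k(\phi(G_k)-\phi(G_{k+1}))$. Hence
$$2\ell_{k+1}\le\ell_k+\tfrac{2B}\sigma\big(\phi(G_k)-\phi(G_{k+1})\big).\tag{5.2}$$
This also holds when $G_k=0$, since then $\ell_{k+1}=G_{k+1}=0$.

Choose a large $j$ with $\|x^j-\bar x\|+2\ell_j+\frac{2B}\sigma\phi(G_j)\le\delta$. If $x^j,\dots,x^K$ lie within $\delta$ of $\bar x$, summing (5.2) gives $\sum_{k=j}^{K+1}\ell_k\le2\ell_j+\frac{2B}\sigma\phi(G_j)$. So $x^{K+1}$ also lies within $\delta$ of $\bar x$. By induction $\sum_k\ell_k<\infty$, and $x^k\to\bar x$.

For (1.1), $F\ge0$ implies $\ell_k\to0$. If there is no nonzero accumulation point, it follows that $\|x^k\|$ tends to $0$ or to $\infty$. Finally, $\liminf_{x\to0}F(x)\ge\lambda+q(-b)$, which gives the last assertion. ∎

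### 5.2 Linear convergence to the global minimizer

To state the main theorem, we set
$$M:=L+1+\frac{80\lambda n}{\rho^2},\qquad\alpha_*:=\min\Big\{\underline\alpha,\frac\tau{\sigma+M}\Big\},\qquad\omega:=\frac\sigma{\sigma+M}\min\Big\{1,\frac{\kappa\alpha_*}3\Big\}.$$

**Theorem 5.2.** *Consider model (1.1) under Assumption 3.1, with $\mathcal X$ possibly unbounded. Suppose that either $x^0\in\mathcal L$, with arbitrary algorithm parameters, or (4.6) holds. Let $k_0$ be the first index with $x^{k_0}\in\mathcal L$. Then the following statements hold.*

(i) *The sequence generated by Algorithm 1 converges to a critical point $x^\star$ with $\|x^\star-\tilde x\|\le90\mu\sqrt s$ and $\|x^\star\|_0=O(s)$.*

(ii) *For the quadratic loss, the Lorentzian loss, and the trimmed loss with separated outliers, $x^\star$ is the unique global minimizer of (1.1).*

(iii) *With $E_k:=F(x^k)-F(x^\star)$, we have*
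$$E_{k+1}\le(1-\omega)E_k,\qquad\|x^k-x^\star\|\le\frac2\omega\sqrt{\frac{2E_k}\sigma}.$$
*For the quadratic and Lorentzian losses, this holds for all $k\ge k_0$. For the trimmed loss, with or without separation, it holds for all sufficiently large $k$.*

*Proof.* Proposition 4.1 and (4.1) show that $k_0<\infty$ and that $x^k\in\mathcal L$ for $k\ge k_0$. Since $\mathcal L$ is compact, Theorem 5.1 gives convergence to a critical point $x^\star\in\mathcal L$. Items (i) and (ii) now follow from Proposition 3.1 and Theorem 3.1.

For (iii), let $k\ge k_0$ and $x=x^k$. For the trimmed loss, take $k$ so large that every set active at this and all later iterates is active at $x^\star$. This is possible by continuity, since there are finitely many index sets. Then (3.4) holds with $y=x^\star$.

On $\mathcal L$ we have $0.8\rho\le\|x\|\le1.2\rho$. Hence (4.3) gives $\alpha_k\ge\alpha_*$, while (4.5) and (4.1) give
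$$F(x^{k+1})\le Q_x(x^{k+1})+\frac M2\|x^{k+1}-x\|^2\le Q_x(x^{k+1})+\frac M\sigma(E_k-E_{k+1}).$$
Put $t=\min\{1,\kappa\alpha_*/3\}$, and use $y=x+t(x^\star-x)$ in (4.2). Convexity of $Q_x$ and (3.4) yield
$$Q_x(x^{k+1})\le F(x)-tE_k+\Big(\frac{t^2}{2\alpha_k}-\frac{t\kappa}6\Big)\|x-x^\star\|^2\le F(x)-tE_k.$$
The last two displays imply $tE_k\le(1+M/\sigma)(E_k-E_{k+1})$, which is the first inequality in (iii). For the second, sum $\|x^{j+1}-x^j\|\le\sqrt{2E_j/\sigma}$ over $j\ge k$ and use $1-\sqrt{1-\omega}\ge\omega/2$. ∎

## 6 Examples

### 6.1 Gaussian sensing matrices

Let $m\le n$, and let $A$ have independent $\mathcal N(0,1/m)$ entries. Take $p=\lfloor cm\rfloor$ and $N\le n$ with $N\log(en/N)\le cm$, where $c>0$ is a small absolute constant.

Delete a fixed set of at most $p$ rows and renormalize. By [3, Theorem 5.2], the resulting matrix has restricted isometry constant of order $2N$ at most $1/200$, with probability at least $1-2\exp(-c_1m)$. For small $c$, undoing the normalization changes this constant by at most $1/200$, and there are at most $\exp(c_1m/2)$ sets of rows to consider. So $A$ has the $(N,p)$-RIP with probability at least $1-2\exp(-c_1m/2)$.

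Consequently, Assumption 3.1(i) holds once $m$ exceeds a constant multiple of $s\log(en/s)$. The admissible range of $\lambda$ is then nonempty whenever $\eta\le\varepsilon^2\|\tilde x\|_1^2/s$. For the quadratic loss with $e\ne0$, the smallest admissible $\lambda$ gives $\|x^\star-\tilde x\|\le64\|e\|$.

### 6.2 Initial points

Let Assumption 3.1 hold, and let $\eta\le\eta'\le\kappa\rho^2/200$. Every solution $x^0$ of $\min\{\|x\|_1:x\in\mathcal X,\ h(x)\le\eta'\}$ belongs to $\mathcal L$. Indeed, $\|x^0\|_1\le\|\tilde x\|_1$, so Lemma 3.1(iii) gives $\|x^0\|\ge0.8\rho$ and hence $R(x^0)\le2s$.

For $\mathcal X=\mathbb R^n$ and $x^0=A^\dagger b$, the quantity in (4.6) is
$$\Delta=\|A^\dagger A\tilde x\|^2-\|A^\dagger e\|^2\ge0.99\rho^2/L-\|A^\dagger e\|^2.$$
These are the two kinds of initial points used in [18]. A single hard thresholding step, as in [6], also suffices for all three losses.

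**Proposition 6.1.** *Under Assumption 3.1, let $w$ be a slope at $0$, and let $x^0$ be the projection of $T_s(-w)$ onto $\mathcal X$. Then $\|x^0-\tilde x\|\le0.64\rho$. In particular, $\Delta\ge\rho^2/2\ge800\lambda s$.*

*Proof.* Write $w=A^T\pi$ and $t=A\tilde x$. The RIP gives $\|t\|^2\le1.01\rho^2$, and $\|t_J\|^2\le0.02\rho^2$ for $|J|\le p$. We claim that $\|\pi+t\|\le0.3\rho$. Recall that $\eta\le\varepsilon^2\rho^2$. For the quadratic loss, the claim follows from $\pi+t=-e$.

For the Lorentzian loss, $\pi=-\psi(t+e)$ entrywise, and
$$\|\psi(t+e)-\psi(t)\|^2\le\sum_i\min\{e_i^2,\gamma^2\}\le3\eta.$$
At most $p$ entries of $t$ exceed $\gamma/2$ in magnitude. On these, $|\psi(t_i)-t_i|\le|t_i|$, and on the others, $|\psi(t_i)-t_i|\le|t_i|/5$. Thus $\|\psi(t)-t\|^2\le0.0604\rho^2$, which gives the claim.

For the trimmed loss, we may assume $\pi=-b_{J^c}$ with $J$ active at $0$. Let $\tilde J$ be active at $\tilde x$. Since $\|b_{\tilde J\setminus J}\|\le\|b_{J\setminus\tilde J}\|$,
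$$\|\pi+t\|\le\|e_{\tilde J^c}\|+\|t_{J\cup\tilde J}\|+\|b_{\tilde J\setminus J}\|\le2\sqrt{2\eta}+2\sqrt{0.02}\,\rho\le0.3\rho.$$

Now let $S$ be the union of the supports of $\tilde x$ and $T_s(-w)$. The RIP and the claim give $\|w_S+\tilde x\|\le0.01\rho+0.3\sqrt{1.01}\,\rho\le0.32\rho$. Since $T_s(-w)$ is a best $s$-sparse approximation of $-w_S$, its distance to $\tilde x$ is at most $0.64\rho$. Projection onto $\mathcal X$ does not increase this distance. ∎

**Corollary 6.1.** *Consider the quadratic or Lorentzian loss under Assumption 3.1, with $s\le n$. Take $x^0$ as in Proposition 6.1, and set $\sigma=3n/s$, $\tau=1/2$ and $\overline\alpha=2\underline\alpha=s/(12n)$. For every $\delta\in(0,1/2)$, Algorithm 1 reaches $F(x^k)\le\min F+\delta\rho^2$ within*
$$O\Big(\frac n{\kappa s}\log\frac1\delta\Big)$$
*iterations.*

*Proof.* By (2.6), $L\le1.02+0.02n/N$, so $M\le3n/s$. Hence (4.6) holds and $\omega\ge\kappa s/(144n)$. For $k<k_0$, (4.7) and (2.5) give $\|x^k\|\ge0.36\rho$ and $h(x^k)\le(1+L)\rho^2$. Then (4.3) gives $1/\alpha_k=O(n/s)$, and Proposition 4.1 gives $k_0=O(n/(\kappa s))$. The result follows from Theorem 5.2 and $E_{k_0}\le\rho^2$. ∎

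### 6.3 Limits of the assumptions

The first example shows that the margin $\lambda s$ in (4.6) has the right order.

**Example 6.1.** Take the quadratic loss, $\mathcal X=\mathbb R^n$ and an even $s=n$. Let $a$ and $a'$ be the normalized indicator vectors of the two halves of the coordinates. With $\delta=0.01$ and $t=\lambda s\le\varepsilon$, set
$$A=\big(I-\delta(aa'^T+a'a^T)\big)^{1/2},\qquad\tilde x=a+(\delta+t)a',\qquad b=A\tilde x.$$
Assumption 3.1 holds with $p=0$ and any $N\ge s/\varepsilon^2$.

At $x=ta'$ we have $\theta_xx=\operatorname{sign}x$ and $w=-(1-\delta^2)a$. Moreover, $2\lambda\theta_x=\sqrt{2/s}\ge\|w\|_\infty$. So $x$ is critical, and Algorithm 1 started at $x$ stays there. This point is not optimal, since $\|x-\tilde x\|\ge1>\rho/5$. However,
$$\rho^2-\|x-\tilde x\|^2=2\delta t+t^2\ge\lambda s/50.$$
Thus Theorem 5.2 fails if $800$ is replaced by $1/50$.

The second example shows that [18, Theorem 5.2] does not extend to $\mathcal X=\mathbb R^n$ without a further condition.

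**Example 6.2.** Fix any algorithm parameters. Take the quadratic loss, $\mathcal X=\mathbb R^2$, $\lambda=1$, $A=(2,-1)$ and $b>2+2/\sqrt\sigma$. The point $x^0=(2b,3b)$ has $F(x^0)=25/13$ and satisfies (1.2). It belongs to
$$P:=\{x:\ F(x)\le25/13,\ x_2\ge\tfrac32x_1>0\}.$$
On $P$ we have $|Ax-b|<2$, and hence $x_2-x_1\ge x_1/2\ge Ax>2/\sqrt\sigma$. In particular, $P$ is closed and excludes $0$.

Since $F\ge1$, (4.1) shows that every step is shorter than $\sqrt{2/\sigma}$. A step from $P$ therefore ends in $\{x_2>x_1>0\}$. There, $R(x)\le25/13$ forces $x_2\ge\frac32x_1$. So all iterates lie in $P$.

At a critical point in $P$, the identity $\langle\nabla R(x),x\rangle=0$ would give $(Ax)(Ax-b)=0$. Then $Ax=b$ and $\nabla R(x)=0$, so $x_1=x_2$, which is impossible. By Theorem 5.1, $\|x^k\|\to\infty$.
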